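\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathsf T}
\newcommand{\vz}{\mathbf z}
\newcommand{\vy}{\mathbf y}
\newcommand{\vb}{\mathbf b}
\newcommand{\vg}{\mathbf g}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}

\title{Totally Asynchronous Policy Evaluation over Directed Networks:\\ Delay Bounds Can Be Dropped, Size Bounds Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully asynchronous algorithms for distributed policy evaluation are tuned with two global quantities: a bound on the delays and a bound on the size of the network. This paper determines which of them a linear algorithm needs. The delay bound is not needed. We give a stochastic average gradient method for directed networks whose stepsize is independent of the delays, and which converges exactly under every fair schedule. The size bound is needed. We characterize the tasks that stable linear time-invariant protocols can solve without it: they are the rational functions of the composition of the network whose denominator divides a determinant $\det(\sum_j x_jB_j)$ with positive definite $B_j$. Least squares has this form. Policy evaluation does not, for any positive discount factor, even with three states. If a relative error $\epsilon\le1-\gamma$ is accepted, the size bound can be dropped, and the optimal message length for $d$ features is then $\Theta(d(1-\gamma)^{-1/2}\log(1/\epsilon))$.
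\end{abstract}

\section{Introduction}

In distributed reinforcement learning (DisRL), the nodes of a network hold different transitions and jointly fit one value function \cite{wai,sha,yang}. Sha, Zhang, You, Zhang and Ba\c{s}ar \cite{sha} showed that this can be done exactly over a directed network in which no node ever waits. Their algorithm, APP-SAG, converges linearly if its stepsize is below a threshold that depends on the network and is exponentially small in a bound $b$ on the delays. The guarantees for asynchronous gradient tracking \cite{tian,zhangyou} depend on the same quantities. Thus the nodes need no coordination to run these algorithms, but they need global knowledge to tune them. We ask how much of this knowledge is necessary.

Consider the delays first. Tabular dynamic programming tolerates unbounded delays when the \emph{states} are divided among the nodes \cite{bertsekas}. This is called total asynchrony. It rests on a sup-norm contraction, which is unavailable when the \emph{samples} are divided and features are used. For minimization, delay-independent stepsizes are known with a central server \cite{dave,pure}, and on undirected networks at the price of an inexact limit \cite{wu}. A synchronizer \cite{awerbuch} removes the delays from any algorithm, but it makes each node wait for all its in-neighbors.

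Consider next the network. On synchronous undirected graphs, network-independent stepsizes are available \cite{nids}. The work closest to ours is that of Pang \cite{pang}, who combines dual ascent with push-sum weights \cite{kempe}. His method minimizes quadratically regularized convex sums over asynchronous digraphs and needs neither global quantity. However, it relies on a dual objective, whereas policy evaluation is a nonsymmetric linear system or a saddle-point problem. Particular dynamics are known to lose stability on directed or on large graphs \cite{gharesifard,tegling}. To our knowledge, no earlier result excludes a better design for policy evaluation.

We exclude every linear time-invariant design, whatever its memory and message length, by finding all the tasks that such designs can solve. Computability in anonymous networks has been studied for finite automata \cite{hot}. Here the obstruction is stability, and the answer involves the determinantal polynomials of the Lax conjecture \cite{hv,lpr}. The contributions are as follows.
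\begin{enumerate}[(a)]
\item We give an exact algorithm whose stepsize is independent of the delays (Theorem~\ref{t1}). Like APP-SAG, it uses one sample per update, anonymous buffers and messages of length $O(d)$. It applies to all strongly monotone finite sums.
\item Our main result characterizes what linear protocols can compute without knowing the size of the network (Theorem~\ref{t2}). It separates least squares from policy evaluation (Corollary~\ref{c1}). It also shows that synchronous rings are as hard as arbitrary digraphs with unbounded delays.
\item We find the optimal message length for approximate policy evaluation without global knowledge (Theorem~\ref{t3}).
\end{enumerate}

Section~\ref{s2} sets up the problem. Section~\ref{s3} removes the delay bound, Section~\ref{s4} treats the size bound, and Section~\ref{s5} concludes. The three theorems are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|u\|_K^2=u^\T Ku$, and $\varrho(\cdot)$ for the spectral radius. For matrices $B_1,\dots,B_J$, let $B(x)=\sum_jx_jB_j$. The notation $x>0$ is entrywise. Eigenvalues are counted with algebraic multiplicity.

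\section{Problem formulation}\label{s2}

\subsection{Totally asynchronous networks}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes. Messages on one edge arrive in the order in which they were sent, and are not lost. When node $i$ is activated, it consumes its whole buffer, updates, and broadcasts to its out-neighbors. It knows its out-degree $d_i$, but not who sent a message.

A schedule is \emph{fair} if every node is activated infinitely often and every message is eventually consumed. A message is \emph{pending} from its sending until its consumption. An \emph{epoch} is a shortest interval in which every node is activated and every message pending at its start is consumed. A fair schedule splits into infinitely many consecutive epochs, whose lengths may be unbounded.

Let $T$ be the largest expected number of steps, at least one, that the simple random walk on $\mathcal G$ takes to go from a given edge to a given edge. Always $T\le n^{n+1}$. If all in-degrees equal the corresponding out-degrees, the mean return time of each edge is $|\mathcal E|$, which gives $T\le n|\mathcal E|$.

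\subsection{Policy evaluation over networks}

Node $i$ holds $m_i$ transitions. Transition $p$ has features $\phi_{i,p},\phi'_{i,p}\in\R^d$ and reward $r_{i,p}$. For a discount factor $\gamma$, put
\[
A_{i,p}=\phi_{i,p}(\phi_{i,p}-\gamma\phi'_{i,p})^\T,\qquad C_{i,p}=\phi_{i,p}\phi_{i,p}^\T,\qquad \vb_{i,p}=r_{i,p}\phi_{i,p}.
\]
Let $A_i,C_i,\vb_i$ be their sums over $p$, and let $\widehat A,\widehat C,\widehat\vb$ be their averages over all $m=\sum_im_i$ transitions. As in \cite{sha}, we assume that $\widehat A$ and $\widehat C$ are invertible and seek the minimizer $\theta^*$ of the mean squared projected Bellman error
\begin{equation}\label{mspbe}
\tfrac12\|\widehat A\theta-\widehat\vb\|^2_{\widehat C^{-1}}+\tfrac\rho2\|\theta\|^2,\qquad\rho\ge0.
\end{equation}
By the saddle-point reformulation \cite{du,wai}, $\theta^*$ is the first block of the zero $\vz^*=[\theta^*;\omega^*]$ of $F=\sum_{i,p}F_{i,p}$, where
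\begin{equation}\label{saddle}
F_{i,p}(\theta,\omega)=\tfrac1m\big[A_{i,p}^\T\omega+\rho\theta;\ C_{i,p}\omega-A_{i,p}\theta+\vb_{i,p}\big].
\end{equation}

\subsection{Size-free linear protocols}

Call the features held by a node its \emph{type}, and call $\vb_i$ its \emph{input}. Suppose there are $J$ types, and $x_j\ge1$ nodes have type $j$. Indexing $A,C,m$ by types, we have
\begin{equation}\label{task}
\theta^*=R(x)\sum_i\vb_i
\end{equation}
with $R(x)=\big(A(x)^\T C(x)^{-1}A(x)+\rho\,m(x)I\big)^{-1}A(x)^\T C(x)^{-1}$. For $\rho=0$ this is $A(x)^{-1}$. More generally, a \emph{task} is any continuous function $R:(0,\infty)^J\to\R^{d\times d}$ that is homogeneous of degree $-1$, with the goal of computing \eqref{task}.

Our lower bounds use only synchronous directed rings, in which node $i$ hears node $i+1$ modulo $n$.

\begin{definition}\label{def}
A \emph{size-free linear protocol} assigns real matrices $E_j,P_j,Q_j,S_j,O_j$ to each type $j$, independently of $n$. On a synchronous ring, a node $i$ of type $j$ runs
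\[
s_i^0=E_j\vb_i,\qquad s_i^{t+1}=P_js_i^t+Q_ju_{i+1}^t,\qquad u_i^t=S_js_i^t,\qquad\theta_i^t=O_js_i^t.
\]
The state $s_i^t$ has any finite dimension, and the message $u_i^t$ has length $D$. The protocol is \emph{stable} if its global iteration matrix has spectral radius at most $1$ on every ring. It \emph{computes} $R$ if every $\theta_i^t$ converges to \eqref{task}, for all inputs, on every ring that contains all types.
\end{definition}

Stability only forbids exponential growth of a perturbation, such as a rounding error. The coefficients may depend on the local features in any way. With constant parameters and zero initial iterates, the definition covers gradient tracking, push-pull, momentum, extragradient, primal-dual methods and exact local solves. It covers push-sum, whose weights are constant on a ring. It also covers periodic coefficients, as in APP-SAG with cyclic sampling: keep one copy of the state and message for each phase, and shift cyclically among the copies.

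\section{The FC-SAG and linear convergence}\label{s3}

\subsection{The FC-SAG}

Algorithm~\ref{alg}, the flow-clocked stochastic average gradient (FC-SAG) method, tracks a SAG \cite{sag} as APP-SAG does. It also uses weights as in \cite{kempe,pang}. The new feature is that each node permanently keeps one unit of weight, forwards all the weight $w$ that it receives, and takes a step proportional to $w$.

\begin{algorithm}[h]
\caption{The FC-SAG at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\vz_i\leftarrow0$, $\hat\vg_{i,p}\leftarrow F_{i,p}(0)$ for all $p$, and $\vy_i\leftarrow\frac12\sum_p\hat\vg_{i,p}$.
\STATE Broadcast $(1,\vz_i,\vy_i)/d_i$.
\FOR{each activation}
\STATE Let $(w,\tilde\vz,\tilde\vy)$ be the sum of the buffer, and empty the buffer.
\STATE $\vz_i\leftarrow(\vz_i+\tilde\vz-\eta w\vy_i)/(1+w)$.
\STATE Take the next sample $p$ in cyclic order, and let $\vg\leftarrow F_{i,p}(\vz_i)$.
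\STATE $\vy_i\leftarrow(\vy_i+\tilde\vy+\vg-\hat\vg_{i,p})/(1+w)$ and $\hat\vg_{i,p}\leftarrow\vg$.
\STATE Broadcast $(w,w\vz_i,w\vy_i)/d_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The travelling weight follows a random walk whose route does not depend on the schedule. If a node or an edge stalls, the weight collects there and the steps elsewhere shrink. The sum of the steps in an epoch is therefore bounded, however long the epoch lasts.

\subsection{Linear convergence}

\begin{assum}\label{a1}
Each $F_{i,p}$ is $L_{i,p}$-Lipschitz, and $F=\sum_{i,p}F_{i,p}$ is $\mu$-strongly monotone. Let $L=\sum_{i,p}L_{i,p}$.
\end{assum}

For \eqref{saddle} with $\rho>0$, this holds with $\mu=\min\{\rho,\lambda_{\min}(\widehat C)\}$. For $\rho=0$, it holds for $F_{i,p}(\theta)=(A_{i,p}\theta-\vb_{i,p})/m$ under the usual on-policy condition $\widehat A+\widehat A^\T\succ0$. The components need not be affine or monotone.

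\begin{theorem}\label{t1}
Let $\Lambda=nT(n^2T^3+\max_im_i)$. There is an absolute constant $c>0$ such that, under Assumption~\ref{a1} and for $0<\eta\le c\mu/(L\Lambda)^2$, the following holds for every fair schedule. At all times after $k$ epochs,
\[
\max_i\|\vz_i-\vz^*\|\le C_0\exp\Big(-\frac{\mu\eta k}{16n}\Big),
\]
where $C_0$ does not depend on $k$ or on the schedule.
\end{theorem}

\begin{remark}
If delays and gaps between activations are at most $b$ updates, an epoch has $O(b)$ updates. The number of updates needed is then linear in $b$, whereas the bound of \cite{sha} is exponential in $b$. We have not optimized the powers of $n$ and $T$.
\end{remark}

\section{The determinantal characterization}\label{s4}

\subsection{Exact computation}

The stepsize in Theorem~\ref{t1} can be chosen from problem constants and a bound on $n$. The next theorem says exactly when such a bound can be avoided.

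\begin{theorem}\label{t2}
For a task $R$, the following are equivalent.
\begin{enumerate}[(i)]
\item A stable size-free linear protocol computes $R$ on synchronous directed rings.
\item There are real symmetric positive definite matrices $B_1,\dots,B_J$ such that every entry of $\det(B(x))R(x)$ is a polynomial.
\item An algorithm that uses only the local type, input and out-degree computes $R$ on every strongly connected digraph containing all types, under every fair schedule, at a linear rate per epoch. On synchronous rings it is a stable size-free linear protocol.
\end{enumerate}
\end{theorem}

The idea behind (i)$\Rightarrow$(ii) is that a long stretch of nodes of type $j$ acts on slowly oscillating messages like a matrix $\exp(-\ii x_jB_j)$. A ring can chain such stretches in any order. Stability then forces them to preserve one common inner product, so the $B_j$ are simultaneously Hermitian. The limit of the protocol can have poles only where $\det B(x)$ vanishes.

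\begin{corollary}\label{c1}
Fix any $\gamma\in(0,1)$ and $\rho\ge0$. There are two types, each a closed trajectory of at most three transitions, for which no stable size-free linear protocol computes the minimizer of \eqref{mspbe}. In contrast, (iii) holds if $\rho=0$ and all $A_j$ are symmetric positive definite, as in least squares.
\end{corollary}

\begin{proof}
If $B_1,B_2\succ0$, then $\det(x_1B_1+x_2B_2)$ is a product of real linear forms.

For $\rho=0$, take three states with indicator features. Type 1 walks once around the triangle, and type 2 walks around it in the opposite direction. Then $A_1=I-\gamma\Omega$ and $A_2=I-\gamma\Omega^\T$, where $\Omega$ is a cyclic permutation matrix. On a fixed eigenvector of $\Omega$, the matrix $R(x)$ acts as $1/(ax_1+\bar ax_2)$ with $a=1-\gamma e^{2\pi\ii/3}$. The ratio $\bar a/a$ is not real, so (ii) fails.

For $\rho>0$, take $d=1$ and the feature sequences $1,1,1$ and $1,-1,1$. Then
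\[
R(x)=\frac{A(x)}{A(x)^2+4\rho(x_1+x_2)^2},\qquad A(x)=2(1-\gamma)x_1+2(1+\gamma)x_2.
\]
The denominator is irreducible over $\R$, so (ii) fails again. For the last claim, take $B_j=A_j$.
\end{proof}

In the second example, each node's saddle function is strongly convex and strongly concave. The corollary therefore also separates saddle-point problems from minimization over digraphs.

\begin{remark}
Let $R=A(x)^{-1}$ with all $A_j$ invertible. Condition (ii) implies that $\det A(x)\ne0$ whenever all $x_j$ have positive real part. For $J\le3$ this is also sufficient. Indeed, $\det A$ is then hyperbolic in the direction $(1,\dots,1)$. By \cite{hv,lpr}, every such form in at most three variables is a constant times $\det B(x)$, with real symmetric $B_j$ that sum to $I$. These are positive definite, because the form has no zero in the open orthant or at a coordinate vector.
\end{remark}

\subsection{Approximate computation}

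The obstruction has a quantitative form. Let $\rho=0$ and $H=1/(1-\gamma)$. Admit as types all matrices $A_i=I-\gamma U_i$ with $\|U_i\|\le1$. Closed trajectories with whitened features produce matrices of this form. A protocol is \emph{$\epsilon$-accurate} if, on every ring and for all inputs, every output converges to a point within $\epsilon\|\theta^*\|$ of $\theta^*$.

\begin{theorem}\label{t3}
Let $d\ge2$, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1)$. Every stable $\epsilon$-accurate size-free linear protocol has
\[
D\ge c\,d\sqrt H\log(1/\epsilon)
\]
for an absolute constant $c>0$. Conversely, there is one with $D=O(d\sqrt H\log(H/\epsilon))$. With one more scalar per message, it keeps its accuracy on every strongly connected digraph under every fair schedule.
\end{theorem}

The two bounds match for $\epsilon\le1/H$. The upper bound keeps a separate vector for each iteration of a splitting method, in the spirit of fixed-horizon temporal-difference learning \cite{deasis}. The lower bound shows that no use of feedback improves on this by more than a constant factor.

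\section{Conclusion}\label{s5}

For linear time-invariant protocols, exact policy evaluation over directed networks needs a bound on the size of the network, although it needs no bound on the delays. Least squares needs neither. The lower bounds concern the protocols of Definition~\ref{def}. They do not cover vanishing or adaptive stepsizes, or algorithms that average the $d\times d$ matrices and then invert them. The best dependence on $n$ and $T$ in Theorem~\ref{t1} remains open.

\appendix

\section{Proof of Theorem~\ref{t1}}

\subsection{Notations and preliminaries}

The pending messages always have total weight $n$. The \emph{flow} of a time interval is the sum of $w$ over its activations.

Fix the schedule and a starting time. Place a particle in a pending message $a$ with probability $w_a/n$. Whenever its message is consumed, move it to a uniformly chosen message of the resulting broadcast. By induction, it visits each later message $a$ with probability $w_a/n$. Its edges form a simple random walk, and the flow is $n$ times its expected number of steps.

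\begin{lemma}\label{flow}
The flow of every epoch lies between $n$ and $2nT$.
\end{lemma}

\begin{proof}
The particle moves at least once. Just before the last activation of the epoch, either some node has not been activated or some initially pending message has not been consumed. Since edges preserve order, in both cases there is an edge on which no message sent during the epoch has yet been consumed. After entering this edge, the particle moves at most once more in the epoch. Its expected number of steps is thus at most $T+1\le2T$.
\end{proof}

Give node $i$ a symmetric matrix $K_i$ with $I\preceq K_i\preceq\beta I$. Let nodes hold values $u_i$ and pending messages hold values $u_a$. An \emph{exchange step with input $\xi$} is
\begin{equation}\label{exch}
u_i^+=(K_i+wI)^{-1}\Big(K_iu_i+\sum_aw_au_a+\xi\Big),
\end{equation}
where $a$ runs over the consumed messages. The outgoing messages receive the value $u_i^+$. The \emph{charge} $\sum_iK_iu_i+\sum_aw_au_a$, summed over all nodes and pending messages, increases by exactly $\xi$. Define the disagreement $\cD$ by
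\[
\cD^2=\min_v\Big\{\sum_i\|u_i-v\|_{K_i}^2+\sum_aw_a\|u_a-v\|^2\Big\}.
\]
The minimizer $\bar u$ is $(\sum_iK_i+nI)^{-1}$ times the charge. Moreover,
\begin{equation}\label{move}
\|u_i-\bar u\|\le\cD,\qquad\|u_i^+-u_i\|\le w\max_a\|u_a-u_i\|+\|\xi\|.
\end{equation}

\begin{lemma}\label{mix}
Each step increases $\cD$ by at most $\|\xi\|$. There is $\tau_0=O(\beta n^2T^3)$ such that, over any $\tau_0$ or more consecutive epochs,
\[
\cD_{\rm end}\le\tfrac12\cD_{\rm start}+\sum\|\xi\|.
\]
\end{lemma}

\begin{proof}
With $\xi=0$, a step leaves $\bar u$ unchanged and lowers $\cD^2$ by
\[
q=\|u_i-u_i^+\|_{K_i}^2+\sum_aw_a\|u_a-u_i^+\|^2.
\]
An input adds a configuration of squared weighted norm $\xi^\T(K_i+wI)^{-1}\xi\le\|\xi\|^2$. The dynamics are linear and $\cD$ is a seminorm, so it remains to treat zero inputs.

Consider $h=\lceil4T\rceil\le5T$ epochs, and let $\cQ$ be the sum of $q$ over them. Their flow is at most $10nT^2$. From $K_i(u_i^+-u_i)=\sum_aw_a(u_a-u_i^+)$ we get $\|u_i^+-u_i\|\le\sqrt{wq}$. Hence each node stays within $(10nT^2\cQ)^{1/2}$ of its starting value.

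Let the particle carry the value of its message. It makes at least $h$ steps, and the sum of its squared jumps has mean at most $\cQ/n$. The total length $\ell$ of its first $h$ jumps therefore satisfies $\mathbb E\ell^2\le h\cQ/n$. By Markov's inequality, from any starting message it passes through a given node within $h$ steps with probability at least $3/4$. It passes through both $i$ and $1$ with probability at least $1/2$. The triangle inequality on these events gives, for the starting values,
\begin{align*}
\tfrac12\|u_i-u_1\|^2&\le2h\cQ/n+80nT^2\cQ,\\
\tfrac3{4n}\sum_aw_a\|u_a-u_1\|^2&\le2h\cQ/n+20nT^2\cQ.
\end{align*}
Thus $\cD_{\rm start}^2\le220\beta n^2T^2\cQ$, while $\cD_{\rm end}^2=\cD_{\rm start}^2-\cQ$. Repeating this $O(\beta n^2T^2)$ times halves $\cD$.
\end{proof}

\subsection{The small-gain argument}

We use weighted suprema as in \cite{nos,sha}. Algorithm~\ref{alg} performs two exchange steps with $K_i=I$. The one for $\vz$ has input $-\eta w\vy_i$, and the one for $\vy$ has input $\vg-\hat\vg_{i,p}$. Therefore
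\begin{equation}\label{means}
\bar\vz^+=\bar\vz-\frac{\eta w}{2n}\vy_i,\qquad2n\bar\vy=\sum_{i,p}\hat\vg_{i,p}.
\end{equation}
Group the epochs into blocks of $\tau=\max\{\tau_0,\max_im_i\}$. Each block refreshes every sample and has flow between $n\tau$ and $O(\Lambda)$. Put $\lambda=\exp(-\mu\eta\tau/(16n))$, which is at least $3/4$ if $c$ is small.

Let $Y_k,e_k,\delta_k,\cD^z_k,\cD^y_k$ be the maxima, over the nodes and over the times in block $k$, of
\[
\|\vy_i\|,\qquad\|\bar\vz-\vz^*\|,\qquad\|\vy_i-F(\bar\vz)/(2n)\|
\]
and the two disagreements. Let $o_k$ be the diameter of the set of all values of $\bar\vz$ and the $\vz_i$ in blocks $k-1$ and $k$. For fixed $N$ write $[a]=\max_{1\le k\le N}\lambda^{-k}a_k$. Below, $\lesssim$ hides absolute constants, and $C_1$ denotes constants independent of $N$ and of the schedule.

The $\vz$-inputs in block $k$ have total size $O(\eta\Lambda Y_k)$, and the initial disagreement of $\vz$ is zero. Lemma~\ref{mix} and \eqref{means} give
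\begin{equation}\label{osc}
[\cD^z]+[o]\lesssim\eta\Lambda[Y].
\end{equation}
A message consumed in block $k$ carries a node value from block $k-1$ or $k$. By \eqref{move}, the total variation of each $\vz_i$ in block $k$ is $O(\Lambda(o_k+\eta Y_k))$. The $\vy$-inputs due to sample $(i,p)$ in block $k$ total at most $L_{i,p}$ times the variation of $\vz_i$ in blocks $k-1$ and $k$. Hence $[\cD^y]\lesssim C_1+\eta L\Lambda^2[Y]$. By \eqref{means}, $\delta_k\le\cD_k^y+Lo_k$, so
\begin{equation}\label{delta}
[\delta]\lesssim C_1+\eta L\Lambda^2[Y].
\end{equation}

For one activation put $\sigma=\eta w/(4n^2)\le\mu/L^2$. The map $I-\sigma F$ is $(1-\sigma\mu/2)$-Lipschitz, so
\[
\|\bar\vz^+-\vz^*\|\le\Big(1-\frac{\sigma\mu}2\Big)\|\bar\vz-\vz^*\|+\frac{\sigma\mu}2\cdot\frac{4n\delta_k}\mu.
\]
The product $\pi$ of the factors $1-\sigma\mu/2$ over a block is at most $\lambda^2$, and thus $\pi/\lambda+(1-\pi)/2\le1$. By induction, the error at the end of block $k$ is at most $\lambda^k\max\{\|\vz^*\|,8n[\delta]/\mu\}$. Inside a block it is at most the larger of its starting value and $4n\delta_k/\mu$. Hence $[e]\lesssim C_1+n[\delta]/\mu$.

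Finally, $Y_k\le\delta_k+Le_k/(2n)$, and \eqref{delta} gives
\[
[Y]\lesssim C_1+\frac{\eta L^2\Lambda^2}\mu[Y].
\]
For small $c$, this bounds $[Y]$ independently of $N$ and of the schedule. The same then holds for $[e]$ and $[\cD^z]$. Since $\|\vz_i-\vz^*\|\le e_k+\cD_k^z$ in block $k$, the theorem follows. \qed

\section{Proof of Theorem~\ref{t2}}

The implication (iii)$\Rightarrow$(i) is immediate.

\subsection{Proof of (ii)$\Rightarrow$(iii)}\label{cascade}

Call a local signal \emph{settling} if its total variation per epoch decays geometrically. Suppose each node $i$ has a settling signal $g_i$ and a matrix $B_i\succ0$ from a fixed finite list. Scale all of them by a common constant so that $B_i\succeq2I$.

A \emph{stage} runs \eqref{exch} with the weights of Algorithm~\ref{alg} and $K_i=B_i-I$. The node and its first messages start at $B_i^{-1}g_i$, and the input $\xi$ is the change in $g_i$ since the last activation. This is a quadratic variant of the method of \cite{pang}. The charge always equals $\sum_ig_i$. By Lemma~\ref{mix}, each $u_i$ converges linearly to $(\sum_iB_i)^{-1}\sum_i\lim g_i$. By \eqref{move} and Lemma~\ref{flow}, $u_i$ is again settling. We may therefore run finitely many stages at once, with each signal a local linear function of the input and of earlier stages.

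Let $f=x/n$, so that \eqref{task} equals $R(f)\bar\vb$ with $\bar\vb=\frac1n\sum_i\vb_i$. A stage with $B_i=I$ before scaling computes averages, and in particular $\bar\vb$. Suppose all nodes have settling signals with a common limit $v$. Averaging them, with zeros at the nodes not of type $j$, gives $f_jv$. Stages with the matrices from (ii), one for each coordinate of $v$, give $v$ times any entry of $B(f)^{-1}$.

Now $1/\det B(f)$ is a polynomial in those entries. By (ii), $R(f)$ is a matrix polynomial in them and in $f$. Finitely many stages therefore compute $R(f)\bar\vb$.

On a synchronous ring all weights equal $1$, and the algorithm has the form of Definition~\ref{def}. Its iteration matrix is block triangular. The stored inputs contribute an identity block, and the diagonal block of each stage does not increase $\sum_i\|u_i\|_{B_i}^2$. Hence it is stable. \qed

\subsection{Reduction of (i)$\Rightarrow$(ii)}

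A word $W=j_1\cdots j_n$ describes the ring whose node $i$ has type $j_i$. Let $\Phi_W$ be the matrix that maps $\vb_1$ to $\lim_t\theta_1^t$ when all other inputs are zero.

\begin{proposition}\label{key}
Consider a stable protocol with $J$ types whose outputs converge on all rings containing every type. Suppose $|W|\Phi_W$ stays bounded along every sequence of such rings whose type frequencies tend to positive limits. Then there are $k\le D$, Hermitian $k\times k$ matrices $B_j\succeq I$, and, for each $x>0$, rings $W_N$ with type counts $Nx+o(N)$, with the following property. For any fixed complex matrices $V_1,V_2$ of sizes $l\times d$ and $d\times l$,
\[
\det B(x)\cdot\lim_{N\to\infty}\det\big(NV_1\Phi_{W_N}V_2\big)
\]
exists and is a homogeneous polynomial in $x$ of degree $k-l$. It is zero if $l>k$.
\end{proposition}

Under (i), $N\Phi_{W_N}\to R(x)$ by continuity and homogeneity. The case $l=1$ shows that $\det(B(x))R(x)$ is a polynomial matrix. Viewing $\C^k$ as $\R^{2k}$ makes the $B_j$ real symmetric and squares the determinant. This gives (ii). If $k=0$, then $R=0$ and (ii) is trivial. It remains to prove the proposition.

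\subsection{Transfer matrices}

Let $G_j(z)=zS_j(I-zP_j)^{-1}Q_j$ and $G_W=G_{j_1}\cdots G_{j_n}$. These are rational $D\times D$ matrices that vanish at $z=0$.

\begin{lemma}\label{disk}
For a stable protocol and every word $W$:
\begin{enumerate}[(a)]
\item $\varrho(G_W(z))\le|z|^{|W|}$ for $|z|\le1$, outside a fixed finite set;
\item $\tr G_W$ is analytic at $z=1$, and its $k$-th Taylor coefficient there is $O(|W|^k)$, with a constant independent of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Remove the zeros of all $\det(I-zP_j)$ from the open unit disk. The remaining set is connected. If $\mathcal A$ is the iteration matrix of the ring $W$, then
\[
\det(I-z\mathcal A)=\det(I-G_W(z))\prod_i\det(I-zP_{j_i}).
\]
Apply stability to the repetitions of $W$. It follows that no eigenvalue of $G_W(z)$ is a root of unity at any point of this set.

Suppose $\varrho(G_W)\ge1$ somewhere in the set. By continuity, $G_W(z_0)$ has an eigenvalue $\lambda_0$ of modulus one at some point $z_0$ of the set. The function $\det(\lambda_0I-G_W(z))$ is nonzero at $z=0$, so its zero $z_0$ is isolated. By Rouch\'e's theorem, a nearby zero persists when $\lambda_0$ is replaced by a nearby root of unity. This is a contradiction.

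Hence $|\tr G_W^h|\le D$ for all $h\ge1$. This rational function has no pole in the closed disk, and it vanishes to order $h|W|$ at $0$. The Schwarz lemma gives $|\tr G_W(z)^h|\le D|z|^{h|W|}$. Taking $h$-th roots and the upper limit proves (a).

The poles of $\tr G_W$ lie in a fixed finite set outside the closed disk, including infinity. Their orders are at most $a|W|$ for a fixed integer $a$. Let $\mathcal B$ be the finite Blaschke product with simple poles on that set. The maximum principle outside the disk gives $|\tr G_W|\le D|\mathcal B|^{a|W|}$ there. Thus $\tr G_W=O(1)$ on $|z-1|\le c'/|W|$ for a fixed $c'>0$. Cauchy's estimate proves (b).
\end{proof}

\subsection{Long stretches of one type}

Put $\nu=1-z$. By Lemma~\ref{disk}, the characteristic polynomial of $G_j$ is analytic at $\nu=0$, and its roots there lie in the closed unit disk. For each such root $\zeta$ of modulus one, let $e_{j\zeta}$ be the spectral projector onto the eigenvalues that tend to $\zeta$. Let $N_{j\zeta}$ equal $\log(G_j/\zeta)$ on the range of $e_{j\zeta}$ and zero on its kernel. Both are contour integrals of the resolvent, so they are meromorphic in $\nu$. We have
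\begin{equation}\label{power}
G_j^p=\sum_\zeta\zeta^pe_{j\zeta}\exp(pN_{j\zeta})+\text{remainder},
\end{equation}
where a fixed power of $\nu$ times the remainder is $O(\varrho_0^p)$ near $\nu=0$, for some $\varrho_0<1$.

Each Laurent coefficient in $\nu$ of $(\lambda I-G_j)^{-1}$ is rational in $\lambda$, with poles only at the roots for $\nu=0$. By the residue theorem, each Laurent coefficient of $e_{j\zeta}\exp(pN_{j\zeta})$ is a polynomial in $p$.

Take a polynomial, with meromorphic coefficients, in the entries of $G_{j_1}^{p_1},\dots,G_{j_h}^{p_h}$. By \eqref{power}, each of its Laurent coefficients has the form
\begin{equation}\label{quasi}
\Psi(p)=\sum_\alpha c_\alpha(p)p^\alpha+O\big(\|p\|^{C}\varrho_0^{\min_ip_i}\big).
\end{equation}
The sum over multi-indices is finite, and each $c_\alpha(p)$ is a polynomial in the phases $\zeta^{p_i}$. Fix $\delta>0$, and call $p$ \emph{admissible} if all its phases are at distance less than $\delta$ from $1$.

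\begin{lemma}\label{degree}
Let $k$ be an integer. Suppose $\Psi(p_N)=O(N^k)$ whenever the $p_N$ are admissible and $p_N/N\to x>0$. Then $c_\alpha$ vanishes on the admissible set for $|\alpha|>k$. If in addition the phases of $p_N$ tend to $1$, then $N^{-k}\Psi(p_N)\to\sum_{|\alpha|=k}c_\alpha(0)x^\alpha$.
\end{lemma}

\begin{proof}
A rotation of a torus returns to every neighborhood of its starting point with bounded gaps. Hence, for any admissible $p$ and any $x>0$, there are admissible $p_N$ with $p_N/N\to x$ whose phases tend to those of $p$. Let $k'$ be the largest degree for which some $c_\alpha$ is not identically zero on the admissible set. If $k'>k$, divide \eqref{quasi} by $N^{k'}$ and pass to the limit. This gives $\sum_{|\alpha|=k'}c_\alpha(p)x^\alpha=0$ for all such $p$ and $x$, a contradiction. The second claim follows from the first.
\end{proof}

\begin{lemma}\label{integral}
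Every product of the matrices $G_j$, $e_{j\zeta}$ and $N_{j\zeta}/\nu$ has a trace that is analytic at $\nu=0$. If $k$ eigenvalues of $G_W$ tend to $1$ as $\nu\to0$, then $\det(I-G_W)=O(\nu^k)$.
\end{lemma}

\begin{proof}
In the given product, replace each factor $e_{j\zeta}$ or $N_{j\zeta}/\nu$ by $G_j^{p_i}$, with a separate exponent for each factor. By Lemma~\ref{disk}(b), the coefficient of $\nu^k$ in the trace is $O(\|p\|^k)$, and is zero for $k<0$. Apply Lemma~\ref{degree} with $\delta=3$, so that all $p$ are admissible. Distinct characters $p\mapsto\prod_i\zeta_i^{p_i}$ are linearly independent. Thus the coefficient of $p^\alpha\prod_i\zeta_i^{p_i}$ in the trace vanishes to order $|\alpha|$ in $\nu$.

Choose $\alpha_i=1$ for factors $N_{j\zeta}/\nu$ and $\alpha_i=0$ for factors $e_{j\zeta}$. By \eqref{power}, that coefficient is $\nu^{|\alpha|}$ times the trace of the given product. This proves the first claim.

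The argument applies equally to $G_W$ in place of $G_j$. So all powers of $N_{W1}/\nu$ have analytic traces, and the eigenvalues of $N_{W1}$ are $O(\nu)$. The $k$ eigenvalues in question are therefore $1+O(\nu)$, and the others are bounded.
\end{proof}

We also need a classical trace argument that goes back to Burnside; see \cite{rr}. To \emph{semisimplify} a monoid of matrices, put it in block triangular form along a maximal chain of invariant subspaces and delete the off-diagonal blocks. This is an algebra homomorphism that preserves characteristic polynomials.

\begin{lemma}\label{burnside}
After semisimplification:
\begin{enumerate}[(a)]
\item a monoid of complex matrices with bounded traces is bounded;
\item a monoid of matrices of meromorphic germs with analytic traces consists of analytic matrices in a suitable meromorphic basis.
\end{enumerate}
\end{lemma}

\begin{proof}
The algebra spanned by the monoid is semisimple, so its trace form is nondegenerate in characteristic zero. Choose a basis $g_i$ from the monoid, with dual basis $g_i^*$. Every element satisfies $g=\sum_i\tr(gg_i)g_i^*$. This proves (a). In (b), it bounds the pole orders uniformly. The columns of all elements then generate a finitely generated invariant module over the principal ideal domain of analytic germs. This module is free of rank $D$, and we take a basis of it.
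\end{proof}

\subsection{Proof of Proposition~\ref{key}}

\paragraph{Step 1: a common norm.}
By Lemmas~\ref{integral} and~\ref{burnside}(b), we may assume in computing characteristic polynomials that $G_j$, $e_{j\zeta}$ and $N_{j\zeta}/\nu$ are analytic. Denote the values at $\nu=0$ of $G_j$, $\sum_\zeta e_{j\zeta}$ and $-\sum_\zeta N_{j\zeta}/\nu$ by $M_j$, $e_j$ and $\Gamma_j$. Put
\[
\mathcal T_j(y)=e_j\exp(-y\Gamma_j).
\]
If $p/N\to x>0$, the phases of $p$ tend to $1$, and $N\nu\to s$, then \eqref{power} gives
\begin{equation}\label{scale}
G_j^p\to\mathcal T_j(sx),
\end{equation}
locally uniformly in $s\in\C$. Without the condition on the phases, $G_j^p$ stays locally bounded.

Take $z=e^{-s/N}$ with $\operatorname{Re}s\ge0$ in Lemma~\ref{disk}(a). For any product $g$ of matrices $M_j$ and $\mathcal T_{j_i}(sx_i)$ with $x_i\ge0$, we obtain
\begin{equation}\label{radius}
\varrho(g)\le\exp\Big(-\operatorname{Re}s\sum_ix_i\Big).
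\end{equation}
The choices $s=\pm\ii$ show that each $\Gamma_j$ has real eigenvalues.

By \eqref{radius}, the monoid generated by the $M_j$ and the $\mathcal T_j(\ii x)$, $x\ge0$, has bounded traces. Its span contains $e_j$ and $\Gamma_j$. Semisimplify it and keep the notation. By Lemma~\ref{burnside}(a), its closure $\Sigma$ is compact. Since $\mathcal T_j(\ii x)$ is bounded for $x\ge0$, the matrix $\Gamma_j$ is diagonalizable. Thus $x\mapsto\mathcal T_j(\ii x)$ is almost periodic, and its values for $x<0$ also lie in $\Sigma$. Every element of $\Sigma$ is nonexpansive in the norm
\[
|v|_\Sigma=\max_{g\in\Sigma}\|gv\|.
\]

\paragraph{Step 2: choice of the rings.}
We need rings for which the multiplicity of the eigenvalue $1$ does not jump in the limit. Write $M_W$ for the product of the $M_j$ along $W$. Let $r$ be the least number of unimodular eigenvalues of $M_W$ over nonempty words. Among the words that attain $r$, let $X$ minimize the multiplicity of the eigenvalue $1$, and call this multiplicity $k$.

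Let $\Sigma_0\subseteq\Sigma$ be the closure of the set of these $M_W$. Each element of $\Sigma_0$ has at least $r$ unimodular eigenvalues. The projector $e$ onto the unimodular eigenspaces of $M_X$ is a limit of powers of $M_X$, so it lies in $\Sigma_0$. Likewise $\bar e=e_1\cdots e_J\in\Sigma_0$.

The matrix $g=e\bar ee\in\Sigma_0$ has rank at most $r$. It therefore acts on the range of $e$ with unimodular eigenvalues and bounded powers, so $g^h\to e$ along a subsequence. The matrix $(eM_Xg^{h-1}e)\bar e$ has the same characteristic polynomial as $M_Xg^h$, which tends to $M_Xe$. Fix a large $h$ in the subsequence, and approximate $eM_Xg^{h-1}e$ by $M_Z$ for a nonempty word $Z$. Then $M_Z\bar e$, and every matrix near it, has at most $r$ unimodular eigenvalues and at most $k$ eigenvalues equal to $1$.

Define
\[
W(p)=Z\,1^{p_1}\cdots J^{p_J}.
\]
If $\delta$ is small and $p$ is admissible with large entries, then $M_{W(p)}$ is near $M_Z\bar e$. By the minimality of $r$ and then of $k$, it has exactly $k$ eigenvalues equal to $1$. By continuity, so does $M_Z\bar e$. Lemma~\ref{integral} now gives, for these $p$,
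\begin{equation}\label{order}
\Delta(\nu;p):=\det(I-G_{W(p)})=\Delta_k(p)\nu^k+O(\nu^{k+1}).
\end{equation}

\paragraph{Step 3: the Hermitian matrices.}
For $y\in\C^J$ put $Y(y)=M_Z\mathcal T_1(y_1)\cdots\mathcal T_J(y_J)$. The matrix $Y(0)=M_Z\bar e$ is nonexpansive for $|\cdot|_\Sigma$, so its eigenvalue $1$ is semisimple. The corresponding projector $\Pi$ has rank $k$. It is the Ces\`aro limit of the powers of $Y(0)$, so it is nonexpansive too. On its range define
\[
B_j=-\Pi\,\frac{\partial Y}{\partial y_j}(0)\,\Pi,\qquad\text{so that}\qquad\Pi Y(y)\Pi=I-B(y)+O(\|y\|^2).
\]
For every real vector $x$, Step 1 shows that
\[
\exp(-\ii B(x))=\lim_{h\to\infty}\big(\Pi Y(\ii x/h)\Pi\big)^h
\]
is nonexpansive. So is its inverse, and hence it is an isometry. The isometry group of a finite-dimensional normed space is compact and preserves an inner product. For this inner product, all $B_j$ are Hermitian.

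For $x>0$ and small $s>0$, the $k$ eigenvalues of $Y(sx)$ near $1$ are $1-s\lambda+o(s)$, where $\lambda$ runs over the eigenvalues of $B(x)$. By \eqref{radius}, $\lambda\ge\sum_jx_j$. Letting $x$ tend to a coordinate vector gives $B_j\succeq I$. A block expansion along $\Pi$ also gives
\[
\det(I-Y(sx))=c_0s^k\det B(x)+O(s^{k+1}),
\]
where $c_0\ne0$ is the determinant of $I-Y(0)$ on the kernel of $\Pi$.

Choose $p_N$ with $p_N/N\to x$ and phases tending to $1$, and let $W_N=W(p_N)$. By \eqref{scale}, $\Delta(s/N;p_N)\to\det(I-Y(sx))$ locally uniformly in $s$. Comparing Taylor coefficients,
\begin{equation}\label{lead}
N^{-k}\Delta_k(p_N)\to c_0\det B(x).
\end{equation}
Along any admissible sequence with $p_N/N\to x$, local boundedness gives $\Delta_k(p_N)=O(N^k)$.

\paragraph{Step 4: the output.}
Return to the original matrices $G_j$. Write $W(p)=jW'$, where $j$ is the first letter of $Z$. Solving the ring equations for their generating functions gives $(1-z)\sum_t\theta_1^tz^t=\Phi(z)\vb_1$, with
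\[
\Phi(z)=H_1+H_2G_{W'}(I-G_{W(p)})^{-1}H_3.
\]
Here $H_1,H_2,H_3$ are rational matrices that depend only on $j$. By Abel's theorem, the rational matrix $\Phi$ is analytic at $z=1$ with value $\Phi_{W(p)}$. The Schur complement formula gives
\[
\Delta(\nu;p)\det(V_1\Phi V_2)=\det\begin{bmatrix}I-G_{W(p)}&H_3V_2\\-V_1H_2G_{W'}&V_1H_1V_2\end{bmatrix}.
\]
The right side is a polynomial in the entries of the $G_j^{p_j}$. Its coefficient $\Psi(p)$ of $\nu^k$ thus has the form \eqref{quasi}. By \eqref{order}, for large admissible $p$,
\[
\Psi(p)=\Delta_k(p)\det(V_1\Phi_{W(p)}V_2).
\]
This is $O(N^{k-l})$ along admissible sequences with $p_N/N\to x>0$. By Lemma~\ref{degree}, $N^{l-k}\Psi(p_N)$ converges, for the sequence chosen in Step 3, to a homogeneous polynomial in $x$ of degree $k-l$. Together with \eqref{lead}, this proves the proposition. \qed

\section{Proof of Theorem~\ref{t3}}

\subsection{The lower bound}

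Let $l=\lfloor d/2\rfloor$ and $\varphi=2\pi/\lceil7\sqrt H\rceil$. Let $U$ rotate each of $l$ orthogonal planes by $\varphi$ and fix any remaining coordinate. We use the two types $I-\gamma U$ and $I-\gamma U^\T$. They arise by traversing regular polygons of features in opposite directions.

Put $x=((1+u)/2,(1-u)/2)$ for $u\in(-1,1)$. Let the columns of $V$ be an orthonormal basis of the $l$-dimensional complex eigenspace of $U$ for $e^{\ii\varphi}$. Then $A(x)V=a(u)V$, where
\[
a(u)=1-\gamma\cos\varphi-\ii\gamma u\sin\varphi.
\]
This vanishes at $u_0=-\ii\sigma$, where
\[
\sigma=\frac{1-\gamma\cos\varphi}{\gamma\sin\varphi}=O(H^{-1/2}).
\]

Accuracy gives $\|\Phi_W\sum_iA_i-I\|\le\epsilon$, so Proposition~\ref{key} applies. Let $\widetilde R(u)=\lim_NNV^*\Phi_{W_N}V$. Then $\|I-a(u)\widetilde R(u)\|\le\epsilon$. Hence
\[
\psi(u)=\det\big(I-a(u)\widetilde R(u)\big)\quad\text{satisfies}\quad|\psi|\le\epsilon^l\ \text{ on }(-1,1).
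\]
Expand $\psi$ in principal minors of $\widetilde R$. By the proposition, a minor of order $h$ is a polynomial in $u$ of degree at most $k-h$, divided by $\det B(x)$. It is multiplied by $(-a(u))^h$. So $\psi$ is a polynomial of degree at most $k$, divided by $\det B(x)$.

Since $B_1,B_2\succ0$, the zeros of $\det B(x)$ in $u$ are real and lie outside $[-1,1]$. Thus $\psi$ has at most $k\le D$ poles, each real or at infinity. The expansion also shows that $\psi(u_0)=1$.

Substitute $u=(v+1/v)/2$ with $|v|\le1$. The poles become real points $v_h\in(-1,1)$. The point $u_0$ becomes $\ii y$, where $y=\sqrt{1+\sigma^2}-\sigma\ge e^{-\sigma}$. The function $\psi\prod_h(v-v_h)/(1-v_hv)$ is analytic in the disk and is at most $\epsilon^l$ in modulus on its boundary. Moreover,
\[
\Big|\frac{\ii y-v_h}{1-\ii yv_h}\Big|^2=\frac{y^2+v_h^2}{1+y^2v_h^2}\ge y^2.
\]
The maximum principle gives $e^{-\sigma D}\le\epsilon^l$. That is, $D\ge l\log(1/\epsilon)/\sigma$.

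\subsection{The upper bound}

We unroll Peaceman--Rachford splitting \cite{lm}. Its square-root rate for strongly monotone cocoercive operators is known \cite{giselsson}, and a similar rate appears in federated learning \cite{proxskip}. For $A=I-\gamma U$ with $\|U\|\le1$,
\[
2v^\T Av=\|Av\|^2+\|v\|^2-\gamma^2\|Uv\|^2\ge\|Av\|^2+\|v\|^2/H.
\]
With $t=\sqrt H$, this gives $4t\,v^\T Av\ge\|v+tAv\|^2/t$. Therefore
\[
\|(I-tA)(I+tA)^{-1}\|^2\le1-1/t.
\]
Let a bar denote the average over nodes. Starting from $v_i^0=0$, define
\[
\tilde v_i^h=2\bar v^h-v_i^h,\qquad v_i^{h+1}=2(I+tA_i)^{-1}(\tilde v_i^h+t\bar\vb)-\tilde v_i^h.
\]
This iteration has the fixed point $v_i^*=\theta^*-t(A_i\theta^*-\bar\vb)$, with $\bar v^*=\theta^*$ and $\|v_i^*\|\le3t\|\theta^*\|$. The first operation preserves the mean squared distance to the fixed point, and the second multiplies it by at most $1-1/t$. Hence
\[
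\|\bar v^h-\theta^*\|\le3t\,e^{-h/(2t)}\|\theta^*\|.
\]
Take $h=\lceil2t\log(3t/\epsilon)\rceil$. Compute $\bar\vb,\bar v^1,\dots,\bar v^h$ with $h+1$ averaging stages from Appendix~\ref{cascade}. All other operations are local. The algorithm converges under every fair schedule on every strongly connected digraph, and it is stable on rings. Each message holds $d(h+1)$ numbers and one weight, and the weight is constant on synchronous rings. \qed

\begin{thebibliography}{99}
\small
\bibitem{awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32, 1985.
\bibitem{bertsekas} D. P. Bertsekas. Distributed dynamic programming. \emph{IEEE Trans. Automat. Control}, 27, 1982.
\bibitem{deasis} K. De Asis, A. Chan, S. Pitis, R. S. Sutton, and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. \emph{AAAI}, 2020.
\bibitem{pure} Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628.
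\bibitem{du} S. S. Du, J. Chen, L. Li, L. Xiao, and D. Zhou. Stochastic variance reduction methods for policy evaluation. \emph{ICML}, 2017.
\bibitem{gharesifard} B. Gharesifard and J. Cort\'es. Distributed continuous-time convex optimization on weight-balanced digraphs. \emph{IEEE Trans. Automat. Control}, 59, 2014.
\bibitem{giselsson} P. Giselsson. Tight global linear convergence rate bounds for Douglas--Rachford splitting. \emph{J. Fixed Point Theory Appl.}, 19, 2017.
\bibitem{hv} J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.}, 60, 2007.
\bibitem{hot} J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Distributed anonymous discrete function computation. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. \emph{FOCS}, 2003.
\bibitem{lpr} A. S. Lewis, P. A. Parrilo, and M. V. Ramana. The Lax conjecture is true. \emph{Proc. Amer. Math. Soc.}, 133, 2005.
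\bibitem{nids} Z. Li, W. Shi, and M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. \emph{IEEE Trans. Signal Process.}, 67, 2019.
\bibitem{lm} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{dave} K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. \emph{ICML}, 2018.
\bibitem{nos} A. Nedi\'c, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{pang} C. H. J. Pang. A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications. arXiv preprint, 2018.
\bibitem{rr} H. Radjavi and P. Rosenthal. \emph{Simultaneous Triangularization}. Springer, 2000.
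\bibitem{sag} M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. \emph{Math. Program.}, 162, 2017.
\bibitem{sha} X. Sha, J. Zhang, K. You, K. Zhang, and T. Ba\c{s}ar. Fully asynchronous policy evaluation in distributed reinforcement learning over networks. arXiv:2003.00433.
\bibitem{tegling} E. Tegling, B. Bamieh, and H. Sandberg. Scale fragilities in localized consensus dynamics. \emph{Automatica}, 153, 2023.
\bibitem{tian} Y. Tian, Y. Sun, and G. Scutari. Achieving linear convergence in distributed asynchronous multiagent optimization. \emph{IEEE Trans. Automat. Control}, 65, 2020.
\bibitem{wai} H.-T. Wai, Z. Yang, Z. Wang, and M. Hong. Multi-agent reinforcement learning via double averaging primal-dual optimization. \emph{NeurIPS}, 2018.
\bibitem{wu} X. Wu, C. Liu, S. Magn\'usson, and M. Johansson. Asynchronous distributed optimization with delay-free parameters. arXiv preprint, 2023.
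\bibitem{yang} H. Yang, S. Zhao, and Y. Liu. Distributed TD tracking with linear function approximation over directed communication networks. arXiv:2605.04466.
\bibitem{zhangyou} J. Zhang and K. You. Fully asynchronous distributed optimization with linear convergence in directed networks. arXiv:1901.08215.
\bibitem{proxskip} S. Zhang, S. Choudhury, S. U. Stich, and N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates. arXiv:2306.05100.
\end{thebibliography}

\end{document}
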